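# Learning Bayesian Inversion without Ground Truth: Exact Minimax Regret on Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized methods for Bayesian inverse problems usually learn the prior and the noise from examples whose true parameters are given. We determine what can be learned from $N$ noisy measurement vectors alone. The inverse problem is linear and mildly ill-posed of degree $p>0$, and the prior is an arbitrary unknown measure on a Sobolev ball of order $\beta$. The errors are independent Gaussians with unknown, sensor-dependent variances that are bounded above and below. The total signal-to-noise ratio stays bounded, and there are at least $N^{1/(2\beta+2p+1)}\log^2N$ well-spread sensors.

We prove that the minimax regret for the posterior mean has exact order $N^{-r}$, where $r=2\beta/(2\beta+2p+1)$. This is the rate for a single function measured $N$ times. We also find the local asymptotic minimax regret, including its constant, in the limit of a large support radius. When the single-function problem has a Pinsker constant, the regret is $Z^r$ times its minimax risk, where $Z$ is a power sum of the canonical correlations between parameter and data. One explicit estimator attains this value at every prior of bounded Sobolev support, without knowing the prior or the variances. It also learns the posterior covariance at the rate $N^{-r+o(1)}$, whose exponent is optimal.

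**Keywords:** Bayesian inverse problems, amortized inference, nonparametric empirical Bayes, non-i.i.d. noise, Pinsker constant

## 1. Introduction

The Bayesian treatment of an inverse problem for a partial differential equation (PDE) requires a prior on a function space, a noise model, and a way to compute with the posterior (Stuart, 2010). Jia, Wu, Li and Meng (2022) proposed to learn all three at once. Their Variational Inverting Network (VINet) maps measurements with unknown, unequal noise variances to an approximate posterior mean and variance.

They leave the learning error unanalyzed. They also observe that true parameters are rarely available, and therefore train on synthetic ones. Real measurements, in contrast, are often plentiful. We ask whether measurements can replace ground truth, and at what exact cost. Earlier work bears on this question from three directions.

**Learning the prior.** Learning a Bayes rule from noisy observations is the empirical Bayes problem of Robbins (1956). In fixed dimension and with known noise, the regret is $1/N$ up to logarithms, whose power grows with the dimension (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020; Soloff et al., 2025). For bounded priors on the line, the exact order is $N^{-1}(\log N/\log\log N)^2$ (Polyanskiy and Wu, 2021; Chen and Wu, 2026). These results are the closest to ours, but they give no bound in infinite dimension. On function spaces, Alberti et al. (2021) learn the best affine inversion from samples of the parameter, and Akyildiz et al. (2025) fit parametrized priors to indirect data.

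**Learning the noise.** Without ground truth, the spread of the prior must be separated from that of the noise. With one sensor, the noise variance can be estimated only at a logarithmic rate (Kotekal, 2024). A smoothing forward operator helps, because it makes the sensors redundant.

**Extracting posterior information.** Recent amortized samplers on function space are trained on parameter–data pairs (Baptista et al., 2026). Self-supervised methods avoid such pairs, but little is known about their sample complexity beyond convex problems and linear estimators (Tachella and Davies, 2026, Section 5.6). The choice of target matters. Even on the line, posterior quantiles can be learned only logarithmically fast (Xie, 2026). Like VINet, we aim at the first two moments.

We work under Assumption 2.1: a mildly ill-posed linear operator, bounded total signal-to-noise ratio, sufficiently many sensors, and independent Gaussian errors of comparable variances. Priors have bounded support in a Sobolev norm. Our contributions are as follows.

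1. The minimax regret for the posterior mean has exact order $N^{-r}$. An arbitrary infinite-dimensional prior and arbitrarily many unknown variances together cost only a constant factor over estimating one function.
2. We identify that factor locally at each prior, as the support radius tends to infinity. It is determined by the singular values of the posterior expectation operator. The lower bound holds even for a learner who knows the noise and has unlimited synthetic truths that are correct up to a fine-scale perturbation.
3. An explicit estimator attains the bound. It uses empirical moments, linear algebra and one semidefinite program, and it solves no PDE at the inference stage.
4. The posterior covariance can be learned with the same optimal exponent.

Several ingredients are classical. Hermite expansions of Gaussian mixtures are used by Wu and Yang (2020) and Chen and Wu (2026). The variance estimator goes back to Hartley et al. (1969) and Rao (1970), and canonical expansions of a joint law to Lancaster (1958). Predicting one part of the data from another is the principle of Batson and Royer (2019). The linear minimax argument is that of Pinsker (1980), and its lower bound through the van Trees inequality follows Belitser and Levit (1995).

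The new point is that the nonlinear empirical Bayes problem splits asymptotically into a summable family of Pinsker problems, one for each canonical correlation, and that this splitting can be learned from the measurements.

Section 2 states the results and the estimator. Section 3 treats an elliptic source problem, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Inversion Learned from Measurements

### 2.1 The Bayesian model

Let $\mathcal H_u$ be a Hilbert space with orthonormal basis $(e_j)$. Put $\|u\|_t^2=\sum_jj^{2t}u_j^2$ and $\|u\|=\|u\|_0$. Let $P_k$ be the projection onto $V_k=\operatorname{span}(e_1,\dots,e_k)$, and let $|\cdot|$ be the Euclidean norm. Fix $\beta,p>0$ and write

$$s=\beta+p,\qquad r=\frac{2\beta}{2s+1},\qquad q=\frac{2p+1}{\beta}.$$

As in Jia et al. (2022), a measurement is

$$d=Hu+\Sigma^{1/2}\xi\in\mathbb R^n,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\tag{2.1}$$

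where $u\sim\mu$ and $\xi\sim\mathcal N(0,I)$ are independent. The linear map $H$ is known, while $\mu$ and $\Sigma$ are not. The training set consists of $N$ independent copies of $d$, each generated by its own unobserved $u$.

**Assumption 2.1.** The objects $n,H,\Sigma$ may depend on $N$. For a fixed $\kappa\ge1$:

1. For all $u$ with $\|u\|_\beta<\infty$,
$$|Hu|\le\kappa(\|u\|_{-p}+n^{-s}\|u\|_\beta),\qquad \|u\|_{-p}\le\kappa(|Hu|+n^{-s}\|u\|_\beta).$$
2. $|(He_j)_i|\le\kappa j^{-p}n^{-1/2}$ for all $i,j$.
3. $\kappa^{-1}\le\sigma_i\le\kappa$ for all $i$.
4. $n\ge N^{1/(2s+1)}\log^2N$.

The first two conditions describe a smoothing operator observed by well-spread sensors. The scaling is that of a discretized white-noise model, so adding sensors does not increase the total signal-to-noise ratio. There is no upper bound on $n$.

For $R\ge1$, let $\mathcal P(R)$ contain all probability measures on $\{\|u\|_\beta\le R\}$. Let $m_\mu(d)$ and $\mathcal C_\mu(d)$ be the posterior mean and covariance under the true $\mu$ and $\Sigma$. The regret of a learned map $\hat m$ is

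$$\operatorname{Reg}(\hat m,\mu)=\mathbb E\|\hat m(d)-u\|^2-\mathbb E\|m_\mu(d)-u\|^2=\mathbb E\|\hat m(d)-m_\mu(d)\|^2 .$$

The expectation covers the training set and a fresh pair $(u,d)$.

Constants $c,C$ depend on $\beta,p,\kappa,R$ and on any indicated subscripts. All statements are for sufficiently large $N$, uniformly over $n,H,\Sigma$ satisfying Assumption 2.1.

### 2.2 The spectrum of the posterior

Let $\mathbb P$ be the law of $d$, and define

$$T_\mu:L^2(\mu)\to L^2(\mathbb P),\qquad T_\mu b=\mathbb E[b(u)\mid d].$$

Its singular values $1=\lambda_1\ge\lambda_2\ge\cdots$ are the canonical correlations between $u$ and $d$. Put

$$Z(\mu)=\sum_l\lambda_l^{\,q}.$$

This is an effective number of distinguishable states. It equals $1$ for a point mass and is at most $M$ for a prior with $M$ atoms. When $q=2$, it is one plus the $\chi^2$-information between $u$ and $d$.

Our benchmark is the classical problem in which one fixed function is measured $N$ times with known $\Sigma$. Its minimax risk is

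$$\mathcal M_N(x)=\inf_{\hat u}\sup_{\|u\|_\beta^2\le x}\mathbb E\|\hat u-u\|^2 .$$

Define

$$\mathcal W_N(\mu)=\sup\Big\{\sum_l\mathcal M_N(a_l\lambda_l^2):\ a_l\ge0,\ \sum_la_l\le1\Big\}.\tag{2.2}$$

**Proposition 2.2.** Under Assumption 2.1, for every $\mu\in\mathcal P(R)$ and $\delta>0$,

$$\lambda_l\le C_\delta l^{-s+\delta},\qquad 1\le Z(\mu)\le C,\qquad cN^{-r}\le\mathcal M_N(1)\le\mathcal W_N(\mu)\le CN^{-r}.$$

### 2.3 Minimax regret

The estimators $\hat m$ and $\hat{\mathcal C}$ are defined in Subsection 2.4. They use only the training measurements and $H,\beta,p,\kappa$.

**Theorem 2.3 (rates).** Under Assumption 2.1, for every $R\ge1$ and $\delta>0$,

$$\sup_{\mu\in\mathcal P(R)}\operatorname{Reg}(\hat m,\mu)\le CN^{-r},\qquad \sup_{\mu\in\mathcal P(R)}\mathbb E\|\hat{\mathcal C}(d)-\mathcal C_\mu(d)\|_{\rm HS}^2\le C_\delta N^{-r+\delta}.$$

For any estimators, even ones that know $\Sigma$, both suprema are at least $cN^{-r}$.

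For the exact constant, fix $\mu_0\in\mathcal P(R_0)$. Let $\mathcal P_N(\mu_0,R)$ consist of the priors in $\mathcal P(R)$ that are laws of $u^0+v$, where

$$u^0\sim\mu_0,\qquad v_j=0\ \text{ for }j\le\log N,\qquad \mathbb E\|v\|_\beta^2\le1 .$$

The dependence between $v$ and $u^0$ is arbitrary. These classes shrink to $\mu_0$, since $\mathbb E\|v\|^2\le(\log N)^{-2\beta}$. One may think of $u^0$ as a synthetic truth and of $v$ as the fine structure that it misses.

**Theorem 2.4 (exact regret).** Let Assumption 2.1 hold and fix $\mu_0\in\mathcal P(R_0)$.

(i) For every $R\ge R_0$,
$$\sup_{\mu\in\mathcal P_N(\mu_0,R)}\operatorname{Reg}(\hat m,\mu)\le(1+o(1))\,\mathcal W_N(\mu_0).$$

(ii) For every $\eta>0$ there is an $R$ such that, for large $N$,
$$\inf_{\tilde m}\ \sup_{\mu\in\mathcal P_N(\mu_0,R)}\operatorname{Reg}(\tilde m,\mu)\ge(1-\eta)\,\mathcal W_N(\mu_0).$$
The infimum includes estimators that know $\mu_0$ and $\Sigma$.

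**Corollary 2.5.** Suppose in addition that $\mathcal M_N(x)/\mathcal M_N(1)\to x^{1-r}$ for each $x\in(0,1]$. Then

$$\mathcal W_N(\mu_0)=(1+o(1))\,Z(\mu_0)^r\,\mathcal M_N(1).$$

The extra condition concerns only the classical problem, and it holds whenever that problem has a Pinsker constant. In that case, $N$ measurements of different unknown functions determine the Bayes rule as accurately as $N/Z$ measurements of one function determine that function.

**Remark 2.6 (the value of ground truth).** Suppose that the true training parameters and $\Sigma$ are given. Then the posterior mean under the empirical prior has regret at most $C/N$ on $\mathcal P(R)$; see the end of Subsection 5.3. Thus $O(N^r)$ true parameters are worth at least as much as $N$ measurements in the worst case.

### 2.4 The estimator

Set

$$J_*=N^{1/(2s+1)},\quad J=\lceil J_*\sqrt{\log N}\rceil,\quad J_1=\lfloor J_*^{1-\nu}\rfloor,\quad J_0=J_*^{s/(s+1)},\quad\tau=J_0^{-s/4}.$$

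Note that $N^{-r}=J_*^{-2\beta}=J_*^{2p+1}/N$. Since $p>0$, we can fix $\nu=\nu(\beta,p)>0$ so small that

$$J_0\le J_1,\qquad \tau J_1^{-2\beta}+J_1^{-2s}=o(N^{-r}).\tag{2.3}$$

A prime denotes restriction to the band $J_1<j\le J$. Let $h_\alpha$ be the orthonormal multivariate Hermite polynomials. For a multi-index $\alpha$ of degree $|\alpha|$, put

$$\rho(\alpha)=\sqrt{|\alpha|!}\,\prod_jj^{s\alpha_j},\qquad \mathcal A(X)=\{\alpha:\rho(\alpha)\le X^s\}.$$

**Algorithm 1.** Split the training set into three batches of size $\lfloor N/\log N\rfloor$ and a fourth containing the rest.

1. *Noise.* Let $\Pi$ be the orthogonal projection onto $HV_{\lfloor c_0n\rfloor}$, where $c_0$ is the constant of (5.2). Average the coordinatewise squares of $(I-\Pi)d$ over batch 1. Multiply the result by the inverse of the entrywise square of $I-\Pi$, and clip each entry to $[\kappa^{-1},\kappa]$. This gives the diagonal of $\hat\Sigma$.

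2. *Classical inversion layer.* Put $G=\hat\Sigma^{-1/2}H$ and apply Gram–Schmidt to $Ge_1,\dots,Ge_J$. Let $y\in\mathbb R^J$ be the coordinates of $\hat\Sigma^{-1/2}d$ along the resulting vectors. Let $A$ be the upper triangular matrix of $G$ on $V_J$ in these coordinates.

3. *Evidence.* Let $\hat c_\alpha$ be the average of $h_\alpha(y)$ over batch 2. Put
$$\hat f_X=\sum_{\alpha\in\mathcal A(X)}\hat c_\alpha h_\alpha,\qquad \bar f_X=\max\big(\hat f_X,e^{-(\log N)^{2/3}}\big),\qquad\hat\theta=\nabla\hat f_J/\bar f_J .$$

4. *Features.* Let $\hat M$ be the positive semidefinite part of the matrix with entries $\binom{\alpha+\bar\alpha}{\alpha}^{1/2}\hat c_{\alpha+\bar\alpha}$, for $\alpha,\bar\alpha\in\mathcal A(J_0)$. Define the vector function
$$g=\hat M^{1/2}\big(h_\alpha/\bar f_{J_0}\big)_{\alpha\in\mathcal A(J_0)}.$$
Compute orthonormal eigenpairs $(\hat\lambda_l^2,o_l)$ of the batch 3 average of $gg^\top$, in decreasing order. Keep those with $\hat\lambda_l^2\ge\tau$, and set $\hat\psi_l=o_l^\top g/\hat\lambda_l$.

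5. *Regression.* Let $Y_l$ be the average of $\hat\psi_l(y)\,y'$ over batch 4. Choose matrices $K_l$ minimizing
$$\max\Big\{\sum_l\|(I-K_lA')w_l\|^2:\ \sum_l\frac{\|w_l\|_\beta^2}{\hat\lambda_l^2}\le1\Big\}+\frac1N\sum_l\|K_l\|_{\rm HS}^2,\tag{2.4}$$
where the $w_l$ range over the band.

6. *Output.* Put
$$\hat m(d)=P_{J_1}A^{-1}\hat\theta(y)+\sum_l\hat\psi_l(y)K_lY_l .$$
Let $\hat{\mathcal C}(d)$ be $A^{-1}(\nabla^2\hat f_J/\bar f_J-\hat\theta\hat\theta^\top)A^{-\top}$, with the entries $ij>J$ set to zero. Project both outputs onto the ball of radius $\log N$ in their respective norms.

Problem (2.4) is a semidefinite program, and all arrays have size polynomial in $N$ and $n$.

Step 3 alone gives the right exponent. Ill-posedness then concentrates the leading error in the band, where each record carries very little signal. There, the posterior mean is almost a linear combination of the singular functions of $T_\mu$. Steps 4 and 5 learn these functions and their coefficients.

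## 3. An Elliptic Source Problem

Consider the smoothing model of Jia et al. (2022),

$$-\alpha_0\Delta\varphi+\varphi=u\ \text{ in }(0,1)^2,\qquad \partial_{\mathbf n}\varphi=0\ \text{ on the boundary}.$$

Let $e_j$ be the cosine eigenfunctions, with Laplace eigenvalues $\omega_j\sim4\pi j$. Place the sensors $x_i$ at the cell midpoints of a $\sqrt n\times\sqrt n$ grid, and put $(Hu)_i=n^{-1/2}\varphi(x_i)$.

Conditions 1 and 2 of Assumption 2.1 hold with $p=1$ and any $\beta>0$. The cosines are bounded by $2$, which gives condition 2. Those with both frequencies below $\sqrt n$ are orthonormal on the grid. Every other cosine agrees on the grid with a multiple, of modulus at most $2$, of one of them. Since $s>1/2$, Cauchy–Schwarz within each aliasing class bounds the contribution of these other cosines by $Cn^{-s}\|u\|_\beta$. This gives condition 1.

Now assume condition 4, and draw the variances once, independently, from any fixed law on $[\kappa^{-1},\kappa]$. Let $\bar\sigma$ be its harmonic mean. The normalized vectors $He_j$, $j\le J$, form a matrix $U$ with orthonormal columns and squared row norms at most $4J/n$. Since $J\log J=o(n)$, the matrix Bernstein inequality (Tropp, 2012) gives $\|U^\top\Sigma^{-1}U-I/\bar\sigma\|\to0$ in probability.

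By Lemma 5.3, the classical risk is therefore asymptotically that of a diagonal model. Pinsker's formula and Corollary 2.5 give, in probability over the variances,

$$\mathcal W_N(\mu_0)\sim\frac{(2\beta+3)^{1-r}}{3}\left(\frac{\beta}{\beta+3}\cdot\frac{16\pi^2\alpha_0^2\,\bar\sigma\,Z(\mu_0)}{N}\right)^{r},\qquad r=\frac{2\beta}{2\beta+3}.$$

For instance, let $\mu_0$ give equal mass to two sources $\pm w$, and put $t=|\Sigma^{-1/2}Hw|$. Then

$$Z(\mu_0)=1+\big(\mathbb E\tanh^2(t^2+t\xi_1)\big)^{q/2}.$$

This tends to $1$ as the sources become indistinguishable and to $2$ as they become well separated.

## 4. Conclusion

Under Assumption 2.1, the first two posterior moments can be learned without ground truth and without knowing the noise variances. For the mean, the local cost is given exactly by (2.2).

The results are asymptotic. The factor $Z$, and the sample size at which the asymptotics apply, may be large at high signal-to-noise ratio. The estimator uses $\beta$ and is tuned to perturbations of unit size. For the covariance, we determine only the exponent. Unbounded priors, signal-dependent noise and nonlinear operators are not covered. The lower bounds apply to neural networks trained on these data, but we do not claim that such networks attain them.

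## 5. Appendix

### 5.1 Standard tools

We use the following facts. Here $\|\cdot\|_{L^k}$ refers to the Gaussian reference measure, and $k\ge2$.

**Hypercontractivity** (Nelson, 1973). If $F=\sum_\alpha t_\alpha h_\alpha$, then $\|F\|_{L^k}^2\le\sum_\alpha(k-1)^{|\alpha|}t_\alpha^2$. Applying this to partial derivatives and using Minkowski's inequality gives

$$\|\nabla^iF\|_{L^k}^2\le\sum_\alpha(4k)^{|\alpha|}t_\alpha^2,\qquad i=0,1,2.\tag{5.1}$$

**Marcinkiewicz–Zygmund inequality.** The centered average of $N$ independent copies of $Y$ has $k$th absolute moment at most $C_kN^{-k/2}\mathbb E|Y|^k$.

**Gaussian norms** (Laurent and Massart, 2000). If $w\sim\mathcal N(0,D)$, then $|w|^2\le\operatorname{tr}D+2\sqrt t\|D\|_{\rm HS}+2t\|D\|$ with probability at least $1-e^{-t}$.

**Van Trees inequality** (Van Trees, 1968; Gill and Levit, 1995). Let $w\sim\mathcal N(0,D)$ be finite-dimensional, with $D$ invertible. Suppose that $N$ observations are drawn independently from a positive density, smooth in $w$, with bounded Fisher information $\mathcal I(w)$. Then every estimator satisfies
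$$\mathbb E|\hat w-w|^2\ge\operatorname{tr}\big(D^{-1}+N\,\mathbb E\mathcal I(w)\big)^{-1}.$$

Assumption 2.1 has three immediate consequences. For a small $c_0=c_0(\beta,p,\kappa)$, all $1\le k\le c_0n$ and all $v\in V_k$,

$$c\|v\|_{-p}\le|Hv|\le C\|v\|_{-p},\qquad (Hv)_i^2\le\frac{Ck}{n}|Hv|^2,\qquad |H(I-P_k)u|\le Ck^{-s}\|u\|_\beta .\tag{5.2}$$

The first uses $\|v\|_\beta\le k^s\|v\|_{-p}$, and the second follows from Cauchy–Schwarz. The third holds for all $k\le n$. The same bounds hold for $G$ and for $G_0=\Sigma^{-1/2}H$. We take $c_0$ small enough that $\Pi_{ii}\le1/4$ in Algorithm 1.

### 5.2 Gaussian mixtures and Gaussian priors

**Lemma 5.1 (stability).** Let $\gamma=\mathcal N(0,S_0)$ with $cI\preceq S_0\preceq CI$. Let $\theta,\tilde\theta$ be random vectors and $S$ a fixed covariance such that, almost surely,

$$|\theta|\le C,\qquad|\theta-\tilde\theta|+\|S-S_0\|_{\rm HS}\le\zeta .$$

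Let $L,\tilde L$ be the $\gamma$-densities of $\mathcal N(\theta,S_0)$ and $\mathcal N(\tilde\theta,S)$. For a Hilbert-space-valued random variable $b$, put $F_b=\mathbb E[bL]$ and $\tilde F_b=\mathbb E[b\tilde L]$. If $\zeta\le c_k$, then

$$\|F_b\|_{L^k}\le C_k\mathbb E|b|,\qquad\|1/F_1\|_{L^k}\le C_k,\qquad\|F_b-\tilde F_b\|_{L^k}\le C_k\zeta\,\mathbb E|b|.$$

The first two bounds also hold for $\tilde F$. Replacing $F$ by $\tilde F$ changes $F_b/F_1$ and $F_b/\sqrt{F_1}$ by at most $C_k\zeta\,\mathbb E|b|$ in $L^k$.

*Proof.* After a change of variables, $S_0=I$. The log-likelihood ratio $\ell=\log(\tilde L/L)$ is

$$\ell(z)=\tfrac12z^\top(I-S^{-1})z-\tfrac12\log\det S+z^\top(S^{-1}\tilde\theta-\theta)+\tfrac12\big(|\theta|^2-\tilde\theta^\top S^{-1}\tilde\theta\big).$$

Since $\operatorname{tr}(I-S^{-1})-\log\det S=O(\zeta^2)$, this quadratic polynomial has $L^2$ norm $O(\zeta)$. Hypercontractivity gives $\|\ell\|_{L^k}\le Ck\zeta$. Hence

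$$\|e^{\pm\ell}-1\|_{L^k}\le\sum_{i\ge1}\frac{(Cik\zeta)^i}{i!}\le C_k\zeta .$$

Also $\|L^{\pm1}\|_{L^k}\le C_k$. The claims follow from the Hölder and Minkowski inequalities, together with $1/F_1\le\mathbb E[1/L]$ and its analogue for $\tilde F_1$. ∎

The ratios $F_b/F_1$ and $\tilde F_b/\tilde F_1$ are posterior means. Norms under either marginal law are bounded by $C\|\cdot\|_{L^k}$ for a larger $k$. We use both facts repeatedly.

**Lemma 5.2 (truncation).** Let $S_0=I$, in any finite dimension, and suppose that $\sum_jj^{2s}\theta_j^2\le C$. For scalar $b$, let $F_b^X$ be the Hermite expansion of $F_b$ restricted to $\mathcal A(X)$. For $X\ge1$, $\delta>0$ and $i=0,1,2$,

$$|\mathcal A(X)|\le C_\delta X^{1+\delta},\qquad\|\nabla^i(F_b-F_b^X)\|_{L^k}\le C_{k,\delta}X^{-s+\delta}\,\mathbb E|b| .$$

*Proof.* For the first bound,

$$|\mathcal A(X)|\le X^{1+\delta}\sum_\alpha\rho(\alpha)^{-(1+\delta)/s}\le X^{1+\delta}\sum_{m\ge0}(m!)^{-1/(2s)}\Big(\sum_jj^{-1-\delta}\Big)^m,$$

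and the series converges.

For the second, Minkowski's inequality reduces the claim to fixed $\theta$ and $b=1$. Then $L=\sum_\alpha\theta^\alpha h_\alpha/\sqrt{\alpha!}$, and the multinomial theorem gives

$$\sum_{|\alpha|=m}\rho(\alpha)^2\frac{\theta^{2\alpha}}{\alpha!}=\Big(\sum_jj^{2s}\theta_j^2\Big)^m\le C^m .$$

Take $\delta<1$. Outside $\mathcal A(X)$ we have $1\le X^{-2s(1-\delta)}\rho(\alpha)^2(|\alpha|!)^{-\delta}$. By (5.1), the squared norm is at most

$$X^{-2s(1-\delta)}\sum_m(4kC)^m(m!)^{-\delta}.$$

The series converges. Renaming $\delta$ finishes the proof. ∎

We next treat Gaussian priors. Put $\Lambda=\operatorname{diag}(j^{2\beta})$. Let $E$ be a linear map on $V_J$, or on the band, with $|Ev|\ge c\|v\|_{-p}$. Put $W=(NE^*E)^{-1}$. For the prior $\mathcal N(0,D)$ and the observation $Eu+N^{-1/2}\xi$, the posterior covariance is

$$D-D(D+W)^{-1}D=W-W(D+W)^{-1}W.\tag{5.3}$$

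Its trace is

$$B(D;E)=\min_K\Big\{\operatorname{tr}(I-KE)D(I-KE)^*+\|K\|_{\rm HS}^2/N\Big\}.$$

This is concave and nondecreasing in each of $D$ and $W$, and jointly homogeneous of degree one. The matrix (5.3) is dominated both by $D$ and by $W\preceq CN^{-1}\operatorname{diag}(j^{2p})$. We need four further properties.

- **(B1)** If $\operatorname{tr}\Lambda D\le x$, then $B\le Cx^{1-r}N^{-r}$. To see this, split the trace at $j=(xN)^{1/(2s+1)}$.
- **(B2)** Changing $D$ or $E^*E$ by rank $O(J_1)$, within these assumptions, changes $B$ by $O(J_1J^{2p}/N)=o(N^{-r})$. Indeed, (5.3) changes by no greater rank.
- **(B3)** The minimizer satisfies $\|K\|\le CJ^p$, because $EK=EDE^*(EDE^*+I/N)^{-1}$ is a contraction.
- **(B4)** With $E$ in place of $A'$ and any positive weights $\hat\lambda_l$, the minimum of (2.4) equals the maximum of $\sum_lB(D_l;E)$ subject to $\sum_l\operatorname{tr}(\Lambda D_l)/\hat\lambda_l^2\le1$. The minimizing $K_l$ satisfy (B3).

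For (B4), replace $w_lw_l^*$ by $D_l\succeq0$, which leaves the inner maximum unchanged. The objective is then affine in $(D_l)$ on a compact convex set, and strictly convex and coercive in $(K_l)$. So it has a saddle point.

Define

$$\mathcal V_N(x)=\max\{B(D;G_0):D\succeq0\text{ on }V_J,\ \operatorname{tr}\Lambda D\le x\},$$

$$V^\circ=\{v\in V_J:P_{J_1}v=0,\ G_0v\perp G_0V_{J_1}\}.$$

By concavity and (B1),

$$|\mathcal V_N(x)-\mathcal V_N(\bar x)|\le C|x-\bar x|^{1-r}N^{-r}.\tag{5.4}$$

**Lemma 5.3 (the classical problem).** The following hold uniformly in $x\in[0,1]$.

(a) There is a covariance $D$ with range in $V^\circ$ such that $\operatorname{tr}\Lambda D\le x$ and $B(D;G_0)\ge\mathcal V_N(x)-o(N^{-r})$. For $\eta\in(0,1)$, a draw $w\sim\mathcal N(0,(1-\eta)D)$ satisfies $\|w\|_\beta^2\le x$ with probability at least $1-e^{-\eta^2J_1/16}$.

(b) $\mathcal M_N(x)=\mathcal V_N(x)+o(N^{-r})$ and $\mathcal M_N(x)\le Cx^{1-r}N^{-r}$. Also $\mathcal M_N(1)\ge cN^{-r}$.

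*Proof.* (a) Condition a maximizing Gaussian to lie in $V^\circ$, which has codimension at most $2J_1$. Then delete the $J_1$ largest eigenvalues of $\Lambda^{1/2}D\Lambda^{1/2}$. The covariance has decreased by rank at most $3J_1$, so (B2) applies. The remaining eigenvalues are at most $x/J_1$, and the Laurent–Massart inequality gives the probability bound.

(b) Use the prior from (a), and restrict without loss to estimators in the unit ball. The exceptional event contributes exponentially little, so $\mathcal M_N(x)\ge(1-\eta)\mathcal V_N(x)-o(N^{-r})$ for each $\eta$.

Conversely, (B4) with a single index gives a linear estimator whose risk is at most $\mathcal V_N(x)$ for $u\in V_J$ with $\|u\|_\beta^2\le x$. By (B3) and (5.2), the component $(I-P_J)u$ adds at most $C\sqrt x\,J^{-\beta}$ to the root risk. Since $J^{-2\beta}=o(N^{-r})$, both upper bounds follow.

Finally, $D=cJ_*^{-2\beta-1}I$ on $J_*<j\le2J_*$ gives $\mathcal V_N(1)\ge cN^{-r}$. ∎

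### 5.3 Proof details

#### Proof of Proposition 2.2 and Corollary 2.5

By (5.2), the $j$th singular value of $G_0\Lambda^{-1/2}$ is at most $Cj^{-s}$. In the left singular basis, $\theta=G_0u$ therefore satisfies the hypothesis of Lemma 5.2.

We have $T_\mu b=F_b/F_1$. The map $b\mapsto F_b^X/F_1$ has rank at most $C_\delta X^{1+\delta}$. By Lemmas 5.1 and 5.2, it is within $C_\delta X^{-s+\delta}$ of $T_\mu$ in operator norm. This proves the bound on $\lambda_l$. Since $qs>1$, the series $\sum_l\lambda_l^q$ converges uniformly over $\mathcal P(R)$.

For any index set $I$ and admissible $(a_l)$, Hölder's inequality gives

$$\sum_{l\in I}(a_l\lambda_l^2)^{1-r}\le\Big(\sum_{l\in I}\lambda_l^q\Big)^r,\tag{5.5}$$

with equality when $a_l$ is proportional to $\lambda_l^q$ on $I$ and sums to one there. Together with Lemma 5.3, this proves the proposition.

It also shows that the terms $l>l_0$ in (2.2) contribute at most $\epsilon(l_0)N^{-r}$, where $\epsilon(l_0)\to0$ uniformly. We may thus pass to limits in (2.2) term by term. In particular, replacing $\mathcal M_N$ by $\mathcal V_N$ changes $\mathcal W_N$ by $o(N^{-r})$.

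In Corollary 2.5, the convergence is uniform in $x$ by monotonicity. The corollary now follows from the equality case of (5.5). ∎

#### Proof of the upper bounds in Theorems 2.3 and 2.4

We first show that, uniformly over $\mathcal P(R)$,

$$\operatorname{Reg}(\hat m,\mu)\le\max\big(1,\mathbb E\|u'\|_\beta^2\big)\,\mathcal W_N(\mu)+o(N^{-r}).\tag{5.6}$$

For a function $Y$ of the training data, write $Y\prec x$ if, for all $\delta,k>0$, the event $Y>N^\delta x$ has probability at most $N^{-k}$ for large $N$. The outputs are bounded by $\log N$, so we may discard events of probability $O(N^{-2})$. On the remaining event we analyze the outputs before projection, since projection only reduces the error. Each step is conditional on the earlier batches. Write $T=T_\mu$.

**Step 1: the noise.** With $\circ$ denoting the entrywise product, Schur's product theorem gives

$$(I-\Pi)\circ(I-\Pi)=I-2\operatorname{diag}\Pi+\Pi\circ\Pi\succeq I/2 .$$

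The expected vector of squared residuals is this matrix applied to $(\sigma_i)$, plus a vector of norm at most $\mathbb E|(I-\Pi)Hu|^2\le Cn^{-2s}$. Each residual has bounded moments of every order. The Marcinkiewicz–Zygmund and Minkowski inequalities, with $n^{-2s}\le\sqrt{n/N}$, give $|\hat\sigma-\sigma|^2\prec n/N$.

Put $S=\hat\Sigma^{-1}\Sigma$, and let $\Pi_k$ project onto $GV_k$. By (5.2), $(\Pi_k)_{ii}\le Ck/n$. Hence

$$\|(S-I)\Pi_k\|_{\rm HS}^2=\sum_i(S_{ii}-1)^2(\Pi_k)_{ii}\prec k/N,\qquad k\le J.\tag{5.7}$$

Given $u$, the vector $\hat\Sigma^{-1/2}d$ has law $\mathcal N(Gu,S)$. Compare this with $\mathcal N(GP_Ju,S_0)$, where

$$S_0=\Pi_J+(I-\Pi_J)S(I-\Pi_J).$$

By (5.2) and (5.7), Lemma 5.1 applies with $\zeta\prec J_*^{-s}$, and $Tb=\tilde F_b/\tilde F_1$. Under $\gamma=\mathcal N(0,S_0)$, the vector $y$ is standard normal, and

$$L=\exp(\theta\cdot y-|\theta|^2/2),\qquad\theta=AP_Ju .$$

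Triangularity of $A$ gives $\sum_{j\ge k}\theta_j^2\le C\sum_{j\ge k}j^{-2p}u_j^2$. Multiplying by $k^{2s}-(k-1)^{2s}$ and summing over $k$ yields $\sum_jj^{2s}\theta_j^2\le C$. Thus Lemma 5.2 applies to $F_b$ as a function of $y$.

**Step 2: the evidence.** The Hermite coefficients of $F_1$ are $c_\alpha=\mathbb E\theta^\alpha/\sqrt{\alpha!}$. Put $\tilde c_\alpha=\mathbb Eh_\alpha(y)$. Bessel's inequality gives

$$\sum_\alpha(\tilde c_\alpha-c_\alpha)^2\le\|\tilde F_1-F_1\|_{L^2}^2\le C\zeta^2 .$$

Every $\alpha\in\mathcal A(J)$ satisfies $|\alpha|!\le J^{2s}$. So all polynomials used in the algorithm have degree $o(\log N)$, and the factors in (5.1) are $N^{o(1)}$. It follows that $|\hat c_\alpha-\tilde c_\alpha|\prec N^{-1/2}$, simultaneously for all indices used. By (5.1) and Lemma 5.2, for $X\in\{J_0,J\}$ and $i\le2$,

$$\|\nabla^i(\hat f_X-F_1)\|_{L^k}\prec\sqrt{X/N}+J_*^{-s}+X^{-s}\prec X^{-s}.$$

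Jensen's inequality gives $F_1\ge\exp(\mathbb E\theta\cdot y-C)$. The set where $F_1<e^{-(\log N)^{2/3}}$ therefore has $\gamma$-measure at most $e^{-c(\log N)^{4/3}}$. Consequently,

$$\|\bar f_X-\tilde F_1\|_{L^k}\prec X^{-s},\qquad1/\bar f_X\le N^{o(1)}.$$

For any numerator $Q$,

$$\frac{Q}{\bar f_X}-Tb=\frac{(Q-\tilde F_b)+(\tilde F_1-\bar f_X)\,Tb}{\bar f_X},\tag{5.8}$$

and $\|Tb\|_{L^k}\le C_k\mathbb E|b|$ by Lemma 5.1. Since $\nabla F_1=F_\theta$ and $\nabla^2F_1=F_{\theta\theta^\top}$, we obtain

$$\|\hat\theta-T\theta\|_{L^4(\mathbb P)}+\|\nabla^2\hat f_J/\bar f_J-T(\theta\theta^\top)\|_{L^4(\mathbb P)}\prec J_*^{-s}.\tag{5.9}$$

By (5.2), $\|\operatorname{diag}(j^{-p})A^{-1}\|\le C$. The frequencies $j\le J_1$ thus contribute a regret $\prec J_1^{2p}J_*^{-2s}\le N^{-r}J_*^{-2p\nu}$. The frequencies $j>J$ contribute at most $R^2J^{-2\beta}$. Both contributions are $o(N^{-r})$.

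The covariance bound also follows. By (5.9), the entries with $ij\le J$ have total squared error $\prec J^{2p}J_*^{-2s}$. The other entries contribute at most $R^4J^{-2\beta}$, because $\sum_{i,j}(ij)^{2\beta}(\mathcal C_\mu)_{ij}^2\le R^4$.

**Step 3: the features.** Define operators from $\mathbb R^{\mathcal A(J_0)}$ to $L^2(\mathbb P)$ and to $L^2(\mu)$ by

$$\mathsf Gt=\sum_\alpha t_\alpha h_\alpha/\bar f_{J_0},\qquad\mathsf Et=\sum_\alpha t_\alpha\theta^\alpha/\sqrt{\alpha!}.$$

We have $\|\mathsf E\|^2\le\mathbb Ee^{|\theta|^2}\le C$. By (5.1), $\|\mathsf G\|\prec1$, even as a map into $L^k(\mathbb P)$. Since $\mathsf G\mathsf E^*b=F_b^{J_0}/\bar f_{J_0}$, Lemma 5.2 and (5.8) give

$$\|T-\mathsf G\mathsf E^*\|\prec J_0^{-s}=\tau^4 .$$

The entries of $\mathsf E^*\mathsf E$ are $\binom{\alpha+\bar\alpha}{\alpha}^{1/2}c_{\alpha+\bar\alpha}$, and the binomial factors are $N^{o(1)}$. Therefore

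$$\|\hat M-\mathsf E^*\mathsf E\|_{\rm HS}\prec J_0J_*^{-s}=\tau^4 .$$

Put $\mathsf B=\mathsf G\hat M^{1/2}$, and let $\hat D$ be the batch 3 average of $gg^\top$. Its mean is $\mathsf B^*\mathsf B$, and its error is $\prec J_0N^{-1/2}\le\tau^4$. We may thus assume that

$$\|\mathsf B\mathsf B^*-TT^*\|\le\tau^2,\qquad\|\mathsf B^*\mathsf B-\hat D\|\le\tau^2 .\tag{5.10}$$

Let $\mathsf O$ have the retained $o_l$ as columns, and put $\Delta=\operatorname{diag}(\hat\lambda_l)$. Then $\Psi=\mathsf B\mathsf O\Delta^{-1}$ has columns $\hat\psi_l$, and $\|\Delta^{-2}\|\le1/\tau$. We claim that

$$\begin{gathered}\hat\lambda_l^2\le(1+C\tau)\lambda_l^2,\qquad\|\Psi^*\Psi-I\|\le\tau,\\ \|\Delta^{-1}\Psi^*T\|^2\le1+C\tau,\qquad\|(I-\Psi\Psi^*)T\|^2\le C\tau .\end{gathered}\tag{5.11}$$

The first bound is Weyl's inequality, and the second follows directly from (5.10). For the last two, (5.10) allows us to replace $T$ by $\mathsf B$. We then use

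$$\Delta^{-1}\Psi^*\mathsf B=\Delta^{-2}\mathsf O^*\mathsf B^*\mathsf B=\mathsf O^*+O(\tau),\qquad\mathsf B=\Psi\Delta\mathsf O^*+\mathsf B(I-\mathsf O\mathsf O^*).$$

The last term has squared norm at most $2\tau$, and $(I-\Psi\Psi^*)\Psi=O(\tau)$. This proves (5.11).

Put $w_l=\mathbb E[\hat\psi_l(y)u']$. Applying (5.11) to each coordinate of $u'$ gives

$$\sum_l\frac{\|w_l\|_\beta^2}{\hat\lambda_l^2}\le(1+C\tau)\mathbb E\|u'\|_\beta^2,\qquad\Big\|Tu'-\sum_l\hat\psi_lw_l\Big\|_{L^2(\mathbb P)}^2\le C\tau J_1^{-2\beta}.\tag{5.12}$$

The last quantity is $o(N^{-r})$ by (2.3). Since $\|\Psi\|^2\le1+\tau$, it remains to bound $\sum_l\mathbb E\|K_lY_l-w_l\|^2$.

**Step 4: the regression.** Let $\epsilon$ be the noise in $y$, and let $\epsilon^{\rm lo}$ be its first $J_1$ coordinates. By triangularity,

$$y'=A'u'+e(u)+\epsilon',\qquad|e(u)|\le CJ^{-s},$$

where $e(u)$ comes from $(I-P_J)u$. The features involve only coordinates $j\le J_0$, so they are functions of $(u,\epsilon^{\rm lo})$.

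By (5.7), the Gaussian vector $\bar\epsilon=\mathbb E[\epsilon'\mid\epsilon^{\rm lo}]$ satisfies $\mathbb E|\bar\epsilon|^2\prec J_1/N$. We have

$$\mathbb EY_l=A'w_l+\varrho_l,\qquad\varrho_l=\mathbb E\big[\hat\psi_l\,(e(u)+\bar\epsilon)\big].$$

For $v$ in the band, $|A'v|=\min_{\bar v\in V_{J_1}}|A(v+\bar v)|\ge c\|v\|_{-p}$. So (B1)–(B4) apply to $A'$. By (B3) and the bound on $\|\Psi\|$,

$$\sum_l\|K_l\varrho_l\|^2\le CJ^{2p}\big(J^{-2s}+\mathbb E|\bar\epsilon|^2\big)=o(N^{-r}).$$

We next bound the covariance of $Y_l$. Given $(u,\epsilon^{\rm lo})$, the covariance of $y'$ is at most $(1+o(1))I$, by (5.7). Its conditional mean is $\bar\epsilon+O(J_1^{-s})$. Since $\|\hat\psi_l\|_{L^4(\mathbb P)}^2\prec1/\tau$, we have $\mathbb E[\hat\psi_l^2|\bar\epsilon|^2]\prec J_1/(\tau N)$, which is polynomially small. Batch 4 has size $(1-o(1))N$. Hence $\operatorname{Cov}(Y_l)\preceq(1+o(1))I/N$, uniformly in $l$.

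By (5.12), the risk $\sum_l\mathbb E\|K_lY_l-w_l\|^2$ is therefore at most

$$(1+o(1))\max\big(1,\mathbb E\|u'\|_\beta^2\big)\cdot\big(\text{minimum of (2.4)}\big)+o(N^{-r}).$$

By (B4) and (5.11), that minimum equals $\sum_lB(D_l;A')$, for some $D_l$ with $\operatorname{tr}\Lambda D_l\le(1+C\tau)a_l\lambda_l^2$ and $\sum_la_l\le1$.

On the band, $A'^*A'$ and $A^*A$ differ by rank at most $J_1$. By (5.7), $|Av|=(1+o(1))|G_0v|$ uniformly on $V_J$. Thus (B2) gives

$$B(D_l;A')\le\mathcal V_N(a_l\lambda_l^2)+o(N^{-r}).$$

Use this for $l\le l_0$, and use (B1) and (5.5) for $l>l_0$. Letting $N\to\infty$ and then $l_0\to\infty$ proves (5.6). Together with Proposition 2.2, this gives the upper bound for the mean in Theorem 2.3.

**Step 5: localization.** Let $\mu\in\mathcal P_N(\mu_0,R)$. By dominated convergence, $\mathbb E\|(I-P_{J_1})u^0\|_\beta^2\to0$. Hence $\mathbb E\|u'\|_\beta^2\le1+o(1)$.

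On the probability space of $(u^0,v)$, consider $b\mapsto F_b/\sqrt{F_1}\in L^2(\gamma)$ with $S_0=I$, first for the signal $G_0u^0$ and then for $G_0(u^0+v)$. These operators have the same nonzero singular values as $T_{\mu_0}$ and $T_\mu$, respectively. Since $|G_0v|\le C(\log N)^{-s}$, Lemma 5.1 shows that they differ by $o(1)$ in norm.

By (5.4) and (5.5), $\mathcal W_N(\mu)=\mathcal W_N(\mu_0)+o(N^{-r})$. Now (5.6) gives Theorem 2.4(i). ∎

#### Proof of Theorem 2.4(ii)

We work with $z=\Sigma^{-1/2}d=G_0u+\xi$. Constants in this proof may depend on $\eta$.

**Step 1: the priors.** Let $T_{\mu_0}\phi_l=\lambda_l\psi_l$ be the singular system. By Proposition 2.2 and (5.5), there are a threshold $\underline\lambda>0$, independent of $N$, and admissible $(a_l)$ such that

$$\sum_{l:\,\lambda_l\ge\underline\lambda}\mathcal V_N(a_l\lambda_l^2)\ge\mathcal W_N(\mu_0)-\eta N^{-r}.\tag{5.13}$$

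From now on, $l$ ranges over these boundedly many indices. Cauchy–Schwarz and Lemma 5.1 give

$$\lambda_l|\phi_l(u^0)|=\Big|\int\psi_lL\,d\gamma\Big|\le\Big(\int L^2/F_1\,d\gamma\Big)^{1/2}\le C,$$

where $C$ depends on $R_0$ and not on $R$.

Let $D_l$ be given by Lemma 5.3(a) for $x=a_l\lambda_l^2$. Draw independent $w_l\sim\mathcal N(0,(1-\eta)D_l)$, and let $\mu_w$ be the law of

$$u=u^0+v,\qquad v=\sum_l\lambda_l^{-1}\phi_l(u^0)\,w_l .$$

The event $\Omega=\{\|w_l\|_\beta^2\le a_l\lambda_l^2\text{ for all }l\}$ has probability $1-O(e^{-cJ_1})$. On $\Omega$, orthonormality of the $\phi_l$ gives $\mathbb E\|v\|_\beta^2\le1$, and their boundedness gives $\|v\|_\beta\le C$. Hence $\mu_w\in\mathcal P_N(\mu_0,R)$ for a fixed $R$. Moreover, $|G_0v|\le CJ_1^{-s}$.

**Step 2: reduction to estimating $w$.** On $\Omega$, Lemma 5.1 gives

$$m_{\mu_w}=m_{\mu_0}+\sum_l\psi_lw_l+O(J_1^{-s})\quad\text{in every }L^k .$$

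It also shows that the square roots of the two marginal densities differ by $O(J_1^{-s})$ in $L^2$.

Take any estimator $\tilde m$, with $\|\tilde m\|\le R$ without loss of generality. Let $\mathbb P_0$ be the marginal law under $\mu_0$, and put

$$\hat w_l=\int(\tilde m-m_{\mu_0})\,\psi_l\,d\mathbb P_0 .$$

Bessel's inequality and the two preceding estimates give, on $\Omega$,

$$\Big(\mathbb E_w\sum_l\|\hat w_l-w_l\|^2\Big)^{1/2}\le\operatorname{Reg}(\tilde m,\mu_w)^{1/2}+CJ_1^{-s}.\tag{5.14}$$

The last term is $o(N^{-r/2})$ by (2.3).

**Step 3: the Fisher information.** The score of one record in a direction $(\dot w_l)$, with $\dot w_l\in V^\circ$, is

$$\mathbb E_w\Big[\sum_l\lambda_l^{-1}\phi_l(u^0)\,\langle G_0\dot w_l,\xi\rangle\ \Big|\ z\Big].$$

Put $t^2=\sum_l|G_0\dot w_l|^2$. For every $w$, the second moment of the score is at most $t^2/\underline\lambda^2$.

For $w\in\Omega$ we need a sharper bound. Since $G_0\dot w_l\perp G_0V_{J_1}$, we have $|\langle G_0\dot w_l,G_0u\rangle|\le CJ_1^{-s}t$. We may therefore replace $\xi$ by $z$, take that factor outside the conditional expectation, and change it back to $\xi$. The score becomes

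$$\sum_l\mathbb E_w[\phi_l/\lambda_l\mid z]\,\langle G_0\dot w_l,\xi\rangle+O(J_1^{-s}t).$$

Let $\chi_l$ be the posterior mean of $\phi_l/\lambda_l$ computed as if the signal were $G_0P_{J_1}u^0$. By Lemma 5.1, it is within $O(J_1^{-s})$ of both $\mathbb E_w[\phi_l/\lambda_l\mid z]$ and $\psi_l$, in every $L^k$. In particular, $\mathbb E_w[\chi_l\chi_{\bar l}]=\delta_{l\bar l}+o(1)$.

The $\chi_l$ depend only on the projection of $z$ onto $G_0V_{J_1}$. They are thus independent of the variables $\langle G_0\dot w_l,\xi\rangle$. It follows that the second moment of the score is $(1+o(1))t^2$, uniformly on $\Omega$. The same holds after averaging over all $w$.

**Step 4: conclusion.** Apply the van Trees inequality on the ranges of the $D_l$. It gives

$$\mathbb E\sum_l\|\hat w_l-w_l\|^2\ge(1-\eta-o(1))\sum_lB(D_l;G_0).$$

The $\hat w_l$ are bounded, so $\Omega^c$ contributes exponentially little to the left side. Combining Lemma 5.3(a), (5.13) and (5.14) yields

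$$\sup_{w\in\Omega}\operatorname{Reg}(\tilde m,\mu_w)\ge(1-\eta)\big(\mathcal W_N(\mu_0)-\eta N^{-r}\big)-o(N^{-r}).$$

By Proposition 2.2, $N^r\mathcal W_N(\mu_0)$ is bounded below independently of $\eta$. Renaming $\eta$ completes the proof. ∎

#### Proof of the lower bounds in Theorem 2.3

For a point mass $\mu=\delta_u$, the posterior mean is $u$. The supremum of the regret is therefore at least the minimax risk from $N+1$ measurements of $u$, which is at least $cN^{-r}$ by the packing below.

Consider vectors $v$ with coordinates $\pm aJ_*^{-\beta-1/2}$ on $J_*<j\le2J_*$ and zero elsewhere, where $a$ is small. By the Varshamov–Gilbert bound, $e^{cJ_*}$ of them are separated by $caN^{-r/2}$. By (5.2), the Kullback–Leibler divergences for $N+1$ measurements are at most $Ca^2J_*$. Fano's lemma (Tsybakov, 2009, Chapter 2) shows that every estimator of $v$ errs by at least $cN^{-r/2}$ with probability at least $1/2$, for some such $v$.

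For the covariance, let $\mu$ give equal mass to $\pm w$, where $w=(e_1+v)/2$. Its records are measurements of $w$ with random signs, so the same lower bound for $v$ applies. Moreover,

$$\mathcal C_\mu(d)=\operatorname{sech}^2\big(\langle\Sigma^{-1}Hw,d\rangle\big)\,w\otimes w,\qquad v=\frac{(I-P_1)\,\mathcal C_\mu(d)e_1}{\langle e_1,\mathcal C_\mu(d)e_1\rangle}.$$

The denominator exceeds a constant with probability at least $3/4$. On that event, a covariance error below $c_1N^{-r/2}$ gives an estimate of $v$ with error below $Cc_1N^{-r/2}$. For small $c_1$, the covariance error must therefore exceed $c_1N^{-r/2}$ with probability at least $1/4$, for some $v$. ∎

#### Proof of Remark 2.6

Whiten with the true $\Sigma$. Let $\check F_b$ be the average of $bL$ over the $N$ true parameters, and put $\check m=\check F_u/\check F_1$. Then $\|\check m\|\le R$ and

$$\check m-m_\mu=\frac{(\check F_u-F_u)+\check m\,(F_1-\check F_1)}{F_1}.$$

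The regret is thus at most $4R^2N^{-1}\int\mathbb E[L^2]/F_1\,d\gamma$, which is at most $C/N$ by Lemma 5.1. ∎
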